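# A Short Proof of the Sign Ambiguity in Subsampled Gauss Markov Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krishnamachari and Chellappa stated that a first or second order Gauss Markov random field is determined, up to four sign changes of its parameters, by the power spectrum of the once subsampled field. We give a short proof, by comparing poles, for toroidal $M\times N$ lattices with even sides of length at least 14. The proof also shows that the noise variance is determined. We then treat the remaining lattices of the original setting, where $M$ and $N$ are multiples of 4 and the variance is fixed. In that setting the first order statement always holds, and the second order statement holds exactly when $\min(M,N)\ge 8$ and $\max(M,N)\ge 12$.

## 1 Introduction

Gauss Markov random field (GMRF) models describe an image texture by a few interaction parameters and a noise variance. Multiresolution algorithms work with subsampled copies of the image, so it matters how much of this description survives subsampling. We begin with the earlier work on this question.

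Lakshmanan and Derin [3] studied subsampled GMRFs through their aliased power spectra. Krishnamachari and Chellappa [2] built Markov approximations to these fields and used them for segmentation. Their two formally stated claims, in Section 4 of [2], say that a first or second order model shares its subsampled spectrum only with four sign variants of itself. The second order claim includes the first, and it is the theorem proved here.

The argument in [2] holds the variance fixed and takes $M/4$ and $N/4$ to be integers. It expands the spectrum separately for each order, evaluates it at three frequencies and along a line, and works through one sign pattern. For the second order model it is incomplete: replacing $\theta_{(-1,1)}$ by $2\theta_{(1,1)}-\theta_{(-1,1)}$ changes none of the values examined. We know of no other proof.

In one dimension, Palm and Nijman [5] pointed out the sign ambiguity for an autoregression observed at every second instant. Mlikota [4, Proposition 5(iii)] showed that it is the only ambiguity for a stationary Gaussian autoregression whose roots are nonzero and have distinct squares. That work compares roots and their coefficients, and it is the closest to ours in method. We also borrow the principle that a finite mixture is identified by the linear independence of its components, from Yakowitz and Spragins [6]. Holzmann, Munk and Stratmann [1] treat mixtures on the circle.

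Our proof rests on one observation. When one frequency is held fixed, the subsampled spectrum is a positive mixture of two simple functions of the other frequency. Matching two such mixtures recovers all the parameters. Both orders and all sign patterns are handled together, no equations for the diagonal parameters have to be solved, and no genericity assumption is needed.

Section 2 sets up the model and the mixture. Section 3 gives the proof for even $M,N\ge14$. Section 4, which that proof does not use, settles the smaller lattices in the setting of [2]. Section 5 is a summary.

## 2 GMRFs and Subsampling

### 2.1 The Second Order Model

Let $M$ and $N$ be even, and let $\Gamma$ be the grid of frequencies $(x,y)=(2\pi\omega_1/M,\,2\pi\omega_2/N)$ with integer $\omega_1,\omega_2$. A second order GMRF on the $M\times N$ torus has power spectrum $\sigma^2/Q$, where

$$Q(x,y)=1-a\cos x-b\cos y-p\cos x\cos y-q\sin x\sin y .$$

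In the notation of [2],

$$a=2\theta_{(1,0)},\quad b=2\theta_{(0,1)},\quad p=2(\theta_{(-1,1)}+\theta_{(1,1)}),\quad q=2(\theta_{(-1,1)}-\theta_{(1,1)}).$$

First order models are those with $p=q=0$. A model is *valid* if $\sigma^2>0$ and $Q>0$ on $\Gamma$. We do not require positivity between grid points.

For $\epsilon,\delta\in\{+1,-1\}$, let $Q_{\epsilon\delta}$ be the polynomial with parameters $(\epsilon a,\delta b,\epsilon\delta p,\epsilon\delta q)$. We call this operation a *sign change*. It produces the four parameter sets listed in [2]:

$$(\epsilon\,\theta_{(1,0)},\ \delta\,\theta_{(0,1)},\ \epsilon\delta\,\theta_{(1,1)},\ \epsilon\delta\,\theta_{(-1,1)}).$$

The four $Q_{\epsilon\delta}$ are the translates of $Q$ by $0$ or $\pi$ in each variable, so sign changes preserve validity.

### 2.2 The Subsampled Spectrum

Subsampling keeps the sites whose coordinates are both even. By the standard aliasing formula, the resulting spectrum is

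$$F(x,y)=\frac{\sigma^2}{4}\sum_{\epsilon,\delta}\frac1{Q_{\epsilon\delta}(x,y)} .\tag{1}$$

Since $F$ has period $\pi$ in each variable, two models have the same subsampled spectrum exactly when their functions $F$ agree on $\Gamma$. Sign changes permute the terms of (1) and leave $F$ unchanged.

Validity at the four points with $x,y\in\{0,\pi\}$ says that

$$|a+\delta p|<1-\delta b\qquad(\delta=\pm1).\tag{2}$$

In particular $|b|<1$. For fixed $y$ we can therefore write $Q_{\epsilon\delta}=\beta_\delta\,(1-\epsilon\,\ell_\delta(x))$, where

$$\beta_\delta=1-\delta b\cos y>0,\qquad \ell_\delta(x)=\frac{(a+\delta p\cos y)\cos x+\delta q\sin y\,\sin x}{\beta_\delta}.$$

Summing over $\epsilon$ in (1) gives the mixture

$$F(\cdot,y)=w_+G_++w_-G_-,\qquad w_\delta=\frac{\sigma^2}{2\beta_\delta}>0,\qquad G_\delta=\frac1{1-\ell_\delta^2}.\tag{3}$$

Each $\ell_\delta$ has the form $R\cos(x-\phi)$ with amplitude $R\ge0$. Throughout, primes denote the corresponding quantities for a second model.

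## 3 Models with a Common Subsampled Spectrum

We need one elementary fact about the components in (3).

**Lemma 1:** *Distinct functions of the form $1/(1-R^2\cos^2(x-\phi))$, with $0\le R<1$, are linearly independent.*

**Proof:** A linear relation for real $x$ persists for complex $x$. If $R>0$, the poles are $\phi+k\pi\pm it$, where $k$ is an integer, $t>0$ and $\cosh t=1/R$. Any one pole determines $R$, and $\phi$ modulo $\pi$, and hence the function. So each nonconstant function in the relation has a pole shared with no other, and its coefficient is zero. Only the constant function can remain, and its coefficient is then zero too. ∎

**Claim 1:** *Let $M,N\ge14$ be even. Two valid models of order at most two have the same subsampled spectrum if and only if they have the same variance and differ by a sign change.*

**Proof:** Sufficiency was noted after (1). Suppose that $F=F'$ on $\Gamma$.

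*Step 1: Leaving the grid.* Put

$$P=(F-F')\prod_{\epsilon,\delta}Q_{\epsilon\delta}\,Q'_{\epsilon\delta}.$$

This is a trigonometric polynomial of degree at most 7 in each variable. It has period $\pi$ in each variable, so these degrees are at most 6. A nonzero trigonometric polynomial of degree at most 6 has at most 12 zeros in $[0,2\pi)$. Since $P$ vanishes on $\Gamma$, applying this in $x$ and then in $y$ gives $P\equiv0$.

By (2), the amplitudes of $\ell_\pm$ and $\ell'_\pm$ are less than 1 at $y=0$. They remain so for $y$ in a small open interval $I$ around 0. For every $y\in I$, therefore,

$$w_+G_++w_-G_-=w'_+G'_++w'_-G'_- ,\tag{4}$$

and by Lemma 1 each function has the same total weight on the two sides.

*Step 2: Adding the weights.* It follows that $w_++w_-=w'_++w'_-$, that is,

$$\frac{1-b^2\cos^2y}{\sigma^2}=\frac{1-b'^2\cos^2y}{\sigma'^2}\qquad(y\in I).$$

Hence $\sigma'^2=\sigma^2$ and $b'=\pm b$. After a sign change of the second model we have $b'=b$, so that $\beta'_\delta=\beta_\delta$ and $w'_\delta=w_\delta$.

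*Step 3: Matching the components.* Fix $y\in I$. If $G'_+=G_+$, then (4) gives $G'_-=G_-$. Otherwise each of $G'_+$ and $G_+$ must occur on the opposite side of (4). Then $G'_+=G_-$ and $G'_-=G_+$, and comparing the weights of $G_+$ gives $w_+=w_-$. Thus

$$(G'_+,G'_-)=(G_+,G_-),\qquad\text{or}\qquad (G'_+,G'_-)=(G_-,G_+)\ \text{ and }\ \beta_+=\beta_-.\tag{5}$$

In either case there is a $\delta$ with $\beta'_+=\beta_\delta$ and $G'_+=G_\delta$. The last equality means that $\ell'_+=\epsilon\ell_\delta$ for a constant sign $\epsilon$. Therefore

$$Q'(\cdot,y)=\beta'_+(1-\ell'_+)=\beta_\delta(1-\epsilon\ell_\delta)=Q_{\epsilon\delta}(\cdot,y).$$

One of the four pairs $(\epsilon,\delta)$ serves for infinitely many $y\in I$. Both sides are trigonometric polynomials in $y$, so $Q'=Q_{\epsilon\delta}$ identically. ∎

**Remarks:**

1. The same proof applies on the infinite lattice when $Q$ and $Q'$ are positive everywhere. The spectra then agree at all frequencies, and $P$ is not needed.

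2. It is suggested in [2] that similar results hold at higher orders. Uniqueness up to sign changes fails at order four, even with a fixed variance. For $0<\kappa<1$, take
$$Q(x,y)=\frac{(1-\kappa\cos x)(1-\kappa^2\cos^2y)}{1-\kappa^2/2},\qquad Q'(x,y)=Q(y,x).$$
Both are positive with mean value 1, and both have subsampled spectrum
$$\frac{\sigma^2(1-\kappa^2/2)}{(1-\kappa^2\cos^2x)(1-\kappa^2\cos^2y)}.$$
However, $\theta_{(1,0)}\ne0$ and $\theta'_{(1,0)}=0$.

## 4 Lattices with a Short Side

No lower bound on the lattice size is stated in [2], but one is necessary. In this section we find the exact range in the setting of that paper. We use the following fact from calculus. For $0<x<\pi/2$, put

$$X=\alpha^2\cos^2x,\qquad Y=\rho^2\sin^2x,\qquad H=1-2(X+Y)+(X-Y)^2,\qquad \Phi_x(\alpha,\rho)=\frac{\alpha\rho^2}{H}.$$

Note that $H=\prod_\pm\big(1-(\alpha\cos x\pm\rho\sin x)^2\big)$, which is positive when $\sqrt X+\sqrt Y<1$.

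**Lemma 2:** *Let $0<x_1<x_2<\pi/2$. The map $(\Phi_{x_1},\Phi_{x_2})$ is one-to-one on the set where $\alpha>0$, $0<\rho<1$ and $\alpha\cos x_j+\rho\sin x_j<1$ for $j=1,2$.*

**Proof:** In the region $X,Y>0$, $\sqrt X+\sqrt Y<1$, differentiation gives

$$\frac{\partial\log\Phi}{\partial\log\alpha}=1+\frac{4X(1-X+Y)}H>0,\qquad \frac{\partial\log\Phi}{\partial\log\rho}=2+\frac{4Y(1+X-Y)}H>0 .$$

The first of these divided by the second equals

$$T=\frac{1+X-Y}{2}\left(\frac1{1-X-Y}+\frac1{1-X+Y}\right)-\frac12 .$$

This is strictly increasing in $X$. It is strictly decreasing in $Y$, since $\partial T/\partial Y=-(1-X)H/((1-X)^2-Y^2)^2$.

For each $\rho\in(0,1)$, the function $\Phi_{x_j}$ increases from 0 to $\infty$ as $\alpha$ runs from 0 to $(1-\rho\sin x_j)/\cos x_j$. A positive level set of $\Phi_{x_j}$ is therefore the graph $\alpha=h_j(\rho)$ of a differentiable function on $(0,1)$, with $d\log h_j/d\log\rho=-1/T(X_j,Y_j)$.

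At a point common to the two graphs, $X_1>X_2$ and $Y_1<Y_2$. Hence $T(X_1,Y_1)>T(X_2,Y_1)>T(X_2,Y_2)>0$. So $h_1-h_2$ has a positive derivative at each of its zeros, and it has at most one zero. ∎

**Claim 2:** *Let $M$ and $N$ be multiples of 4, and consider valid models with a common variance. For first order models, equal subsampled spectra imply equality up to a sign change. For second order models, this implication holds if and only if $\min(M,N)\ge8$ and $\max(M,N)\ge12$.*

**Proof:** Suppose that $F=F'$ on $\Gamma$. We start with the three evaluations used in [2]. By (1),

$$F(0,\tfrac\pi2)=\frac{\sigma^2}{1-a^2},\qquad F(\tfrac\pi2,0)=\frac{\sigma^2}{1-b^2},\qquad F(\tfrac\pi2,\tfrac\pi2)=\frac{\sigma^2}{1-q^2}.$$

After a sign change, $a'=a$, $b'=b$ and $q'=\pm q$. This proves the first order statement.

**Case 1: $M\ge12$ and $N\ge8$, or the transpose.**

The function $P(x,0)$ of Step 1 is even and has period $\pi$, so it is a polynomial of degree at most 3 in $\cos^2x$. The grid supplies $M/4+1\ge4$ values of $\cos^2x$. Hence (4) and (5) hold at $y=0$.

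The first alternative in (5) gives $(a+\delta p')^2=(a+\delta p)^2$ for both $\delta$, so $p'^2=p^2$ and $ap'=ap$. The second gives $b=0$ and $(a+\delta p')^2=(a-\delta p)^2$, so again $p'^2=p^2$. Thus either $p'=p$, or $p'=-p$ and $ab=0$. When $ab=0$, some sign change fixes $a,b$ and negates $p',q'$. We may therefore assume that $p'=p$.

It remains to consider $q'=-q\ne0$. Take $y=2\pi/N$ and set

$$\alpha_\delta=\frac{a+\delta p\cos y}{\beta_\delta},\qquad \rho_\delta=\frac{q\sin y}{\beta_\delta}.$$

Then $\ell_\delta$ and $\ell'_\delta$ equal $\alpha_\delta\cos x\pm\delta\rho_\delta\sin x$. Validity gives $|\alpha_\delta\cos x|+|\rho_\delta\sin x|<1$ at every grid value of $x$, and in particular $|\rho_\delta|<1$. Since $w_\delta=\sigma^2\rho_\delta/(2q\sin y)$, equation (3) yields

$$F(x,y)-F'(x,y)=\frac{\sigma^2\sin2x}{q\sin y}\,\big[\Phi_x(\alpha_+,\rho_+)-\Phi_x(\alpha_-,\rho_-)\big].\tag{6}$$

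The bracket vanishes at $x_1=2\pi/M$ and $x_2=4\pi/M$, both of which lie in $(0,\pi/2)$. So $\alpha_+$ and $\alpha_-$ are both zero or have the same sign.

If both are zero, then $a=p=0$. Otherwise Lemma 2, applied to the points $(|\alpha_\delta|,|\rho_\delta|)$, gives $\rho_+=\rho_-$ and $\alpha_+=\alpha_-$, so $b=p=0$. In either event, negating $q$ is a sign change.

**Case 2: $M=4$ or $N=4$.**

Take $(a,b,p,q)=(0,0,\tfrac14,\pm\tfrac14)$. Both models are valid, and

$$F=\frac{\sigma^2}{1-(p\cos x\cos y+q\sin x\sin y)^2}.$$

At each grid point one of the two products vanishes, so the spectra agree. Sign changes preserve $pq$, so no sign change relates the two models.

**Case 3: $M=N=8$.**

Take $a=b=q=1/10$ and $|p|\le\sqrt2/10$, and let the second model differ only by $q'=-q$. Both are valid, and $F'(x,y)=F(x,-y)=F(-x,y)$. By periodicity, $F-F'$ vanishes when $x$ or $y$ is a multiple of $\pi/2$. At the other grid points it equals, up to sign, its value at $(\pi/4,\pi/4)$.

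That value is given by (6). It is negative at $p=-\sqrt2/10$, where $\alpha_+=0<\alpha_-$. It is positive at $p=\sqrt2/10$, where $\alpha_-=0<\alpha_+$. For some intermediate $p$ the spectra therefore agree on all of $\Gamma$. Sign changes preserve $abq$, so no sign change relates the two models. ∎

## 5 Summary

For even $M,N\ge14$, one subsampling of a valid first or second order GMRF loses only the four sign changes. The proof writes the spectrum at a fixed second frequency as a mixture of two functions and matches their poles and weights. With a fixed variance and sides divisible by 4, Claim 2 proves the statement of Krishnamachari and Chellappa on every lattice where it is true, and gives counterexamples on the others. For lattices with a side shorter than 14, we have not considered unequal variances or sides not divisible by 4.
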